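# Two Actions Suffice for Value-Preserving Action Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search-based control replaces a continuous action space with $K$ actions per state, chosen before the task is known. Existing guarantees bound the loss in optimal value by how well these actions cover the reachable set. With $d$ inputs and horizon $T$, they give a loss of order $TK^{-1/d}$, so accuracy $\epsilon$ per step calls for about $\epsilon^{-d}$ actions. We show that covering is unnecessary. Consider a noisy, possibly underactuated control-affine system with time step $1/T$. For $d\ge3$, a single stationary quantizer with two actions per state preserves the optimal value of every Lipschitz discounted task, with a loss per step that vanishes as $T$ grows. For $d\ge2$ and episodic tasks with strongly convex effort costs, we determine the minimax loss for every $K\ge2$: it is of order $\min\{(TK^{-1/d})^{1/2},\,TK^{-2/d}\}$. For small budgets, this is the square root of the reachability bound. The quantizers store the current velocity in the fine position of the robot, and the lower bound shows how much of this memory survives noise.

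## I. Introduction

Tree search lets a robot adapt to new goals and obstacles at runtime, provided that its branching factor is small. This motivates state-conditioned action quantizers, which offer a few actions at each state [1]–[3]. Sun, Kwon, Riviere and Murphey [1] asked how such quantizers affect the optimal value. They bounded the loss by the Hausdorff distance between the original and quantized reachable sets, and proposed training quantizers to reconstruct those sets.

However, a few points cannot accurately cover a $d$-dimensional set. Under this principle, the branching factor must grow polynomially with the accuracy and exponentially with the dimension. We study the underlying question: *How many actions per state does value preservation actually require?*

We show that two are enough. The actions offered at the next step depend on the next state, which the planner controls. A quantizer can therefore distribute the action space over thin *lanes* in the state space. Inside a lane, one action continues at the velocity assigned to that lane, and the other changes lanes. Each state offers almost none of the action space, yet every useful action is offered nearby. We summarize our contributions as follows:

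1. We prove that two stationary actions per state asymptotically preserve the optimal value of all Lipschitz tasks at once, in the discounted setting of [1] (Theorem 1).
2. We determine the optimal tradeoff between action budget, horizon and value loss for episodic tasks, up to constant factors (Theorems 2 and 3).
3. We show that with a fixed budget, uniformly Lipschitz quantizers lose a constant per step, even when they minimize the reachability error exactly (Corollary 1).

## II. Preliminaries and Related Work

### A. Control-Affine Systems and Tasks

Fix an integer $T\ge2$ and a time step $h=1/T$. States $s\in\mathbb R^n$ and actions $a\in\mathbb R^d$ obey

$$s_{t+1}=s_t+h\big[b(s_t)+G(s_t)(a_t+\xi_t)\big].\tag{1}$$

Thus a motion of unit size takes about $T$ steps.

**Assumption 1.** The functions $b$ and $G$ are bounded and $C^1$, with bounded derivatives. For some linear map $P:\mathbb R^n\to\mathbb R^d$, the matrices $PG(s)$ have uniformly bounded inverses. The $\xi_t$ are i.i.d. with mean zero and a compactly supported $C^2$ density $q$.

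The condition on $P$ says that some $d$ coordinates are directly actuated. It allows drift, underactuation and nonholonomic constraints. The *integrator* is the case $n=d$, $b=0$, $G=I$.

Fix $L\ge1$. An *effort cost* is a $C^2$ function $c$ with $c(0)=0$, $|\nabla c(0)|\le L$ and $L^{-1}I\preceq\nabla^2c\preceq LI$.

**Definition 1 (Discounted task).** The discount is $\gamma=1-1/T$. The reward is $r(s,a)-c(a)$, where $r$ is $L$-Lipschitz, $|r|\le L$, and $c$ is an effort cost. As in [1], the optimal value $V^*$ is assumed Lipschitz, here with constant $LT$.

The last condition is automatic for the integrator. No concavity in the action is required: for large $L$, the reward can agree with any bounded Lipschitz function on a given ball of actions.

**Definition 2 (Episodic task).** The return is

$$\sum_{t<T}\big[r_t(s_t)-c(a_t)\big]+T\phi(s_T),$$

where each $r_t$ and $\phi$ is $L$-Lipschitz and $c$ is an effort cost. The optimal value at time $t$ is $V_t^*$.

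Throughout, $C$, $\kappa$ and the constants in $O(\cdot)$ are positive, depend only on $b,G,P,q,L$, and may change between lines.

### B. Action Quantization

**Definition 3 (Quantizer).** A *stationary $K$-action quantizer* is a set-valued map $g(s)=\{\bar a_1(s),\dots,\bar a_K(s)\}$ with Borel $\bar a_i$. In episodic tasks, time is part of the state, so a quantizer is a sequence $(g_t)_{t<T}$ of such maps. We write $V^g$ for the optimal value when actions are restricted to $g$. The *episodic loss* is

$$\Delta(g)=\sup_{\text{episodic tasks}}\ \sup_s\ \big[V_0^*(s)-V_0^g(s)\big].$$

A quantizer may depend on the dynamics and on $T$. It sees neither the task nor past actions.

**Related work.** Action discretization has classically been analyzed through covering [4], [5]. Extending a lemma of [6], Sun et al. [1] prove

$$\|V^*-V^g\|_\infty\le\frac{L_r+\gamma L_V}{1-\gamma}\,B.\tag{2}$$

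Here $B$ is the largest Wasserstein–Hausdorff distance between the reachable sets, and $L_r,L_V$ are the Lipschitz constants of the reward and value with respect to transitions. For (1), with actions in a large fixed ball, $L_r$ and $L_V$ are of order $T$, while $B\ge\kappa hK^{-1/d}$. The best guarantee available from (2) is therefore of order $TK^{-1/d}$. Cao and Xie [7] give upper and lower bounds for cloning a quantized expert, also in terms of a per-step quantization error.

Error feedback and sum-up rounding track a state trajectory with few actions [8], [9]. They alternate between distant actions, which costs a constant per step when effort is strongly convex. Levitt and Sussmann [10] showed that two vector fields suffice for controllability on a connected manifold. Theorem 1 is a counterpart of that result for optimality.

### C. Lattices with Nonvanishing Determinant

We use the following classical fact.

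**Fact 1.** For each $d\ge2$, there is a full-rank lattice $\mathcal O\subset\mathbb R^{d\times d}$ with $|\det Y|\ge1$ for every nonzero $Y\in\mathcal O$.

Indeed, there is a central division algebra of degree $d$ over $\mathbb Q$ that splits over $\mathbb R$. Take $\mathcal O$ to be an order in it. The determinant is the reduced norm, which is a nonzero integer on nonzero elements [11].

**Related work.** Nonvanishing determinants are used in space-time coding [12]. We combine them with the cut-and-project method [13] to obtain straight motions that never collide. Sparse highways are a known way to approximate Euclidean distance [14], [15], and finite-state vector quantizers [16] use decoder memory to enlarge a small codebook. Our construction draws on both ideas. Here the only memory is a noisy physical state, and displacing that state costs reward.

## III. Value Preservation Without Covering

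### A. The Two-Action Bound

**Theorem 1 (Two actions suffice).** Let $d\ge3$. For every system satisfying Assumption 1 and every $T$, there is a stationary two-action quantizer $g$, with actions bounded by $C$, such that every discounted task satisfies

$$\|V^*-V^g\|_\infty\le CT^{7/8}=C(1-\gamma)^{-7/8}.$$

All proofs are in the Appendix. Values are of order $T$, so the normalized loss tends to zero. For the same quantizer, (2) gives only the trivial order $T$.

### B. The Optimal Value Approximation Rate

Define

$$\mathcal E(K,T)=\min\Big\{\sqrt{TK^{-1/d}},\ TK^{-2/d}\Big\}.$$

The first term is the smaller one when $K\le T^{d/3}$.

**Theorem 2 (Upper bound).** Let $d\ge2$. For every system satisfying Assumption 1, every $T$ and every $K\ge2$, there is a $K$-action quantizer, with actions bounded by $C$, such that $\Delta(g)\le C\,\mathcal E(K,T)$.

**Theorem 3 (Lower bound).** For the integrator, every $K$-action quantizer satisfies $\Delta(g)\ge\kappa\,\mathcal E(K,T)$. This holds even if the effort cost is fixed to $|a|^2/2$.

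The following count explains the rate informally. Measure position in units of one step. To lose only $\eta^2$ per step, the robot needs velocity accuracy $\eta$ and position accuracy $\eta^2T$. Feedback of size $\eta$ confines the noise only to width $1/\eta$. A ball of radius $\eta^2T$ must therefore hold $\eta^{-d}$ lanes of volume $\eta^{-d}$ each, overlapping at most $K$ times. This requires $\eta^{-2d}\lesssim K(\eta^2T)^d$, that is, $\eta^2T\gtrsim\sqrt{TK^{-1/d}}$.

### C. Reachability Reconstruction vs. Value Preservation

**Corollary 1.** For the integrator, suppose that each $g_t$ is $\lambda$-Lipschitz in the Hausdorff distance. Then

$$\Delta(g)\ge\kappa T\min\{K^{-2/d},\,K^{-1/d}/\lambda\}-CT^{1/3}.$$

By translation invariance, the reachability error of the integrator has a state-independent minimizer. For that minimizer $\lambda=0$, so its loss grows linearly in $T$ for each fixed $K$. It needs on the order of $T^{d/4}$ actions to match what Theorem 2 achieves with two. Small reachability error is thus sufficient for value preservation, but minimizing it can be suboptimal by a power of the horizon.

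### D. Lane Quantization

Define the *position*, *velocity* and projected noise by

$$X_t=TPs_t,\qquad v_t=Pb(s_t)+PG(s_t)a_t,\qquad \zeta_t=PG(s_t)\xi_t.$$

Rescale $P$ so that $|\zeta_t|\le1$. Then

$$X_{t+1}=X_t+v_t+\zeta_t,\tag{3}$$

and the $\zeta_t$ are martingale differences. To *offer velocity $v$* means to offer the action $\alpha(s,v)=(PG(s))^{-1}(v-Pb(s))$.

A robot at displacement $z$ from a lane of radius $w$ is held there by the feedback

$$u_w(z)=-\frac{16z}{w^2-|z|^2},\qquad z\in\mathcal B_w:=\{z:\ w^2-|z|^2\ge w\}.\tag{4}$$

This feedback is built into the offered action, so it uses none of the action budget.

**Algorithm 1 (Episodic lane quantizer).**

1. Build constant-velocity lanes from the lattice $\mathcal O$.
2. During a short entry phase, offer two opposite coordinate velocities.
3. Divide the remaining time into slots, each assigned one difference $\mu$ of two lanes.
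4. In that slot, join each lane $\ell$ to $\ell+\mu$ by a ramp.
5. For each lane or ramp whose displacement $z$ lies in $\mathcal B_w$, offer its velocity plus $u_w(z)$.

The Appendix gives the parameters. With $K=2$, the policies used in the proof choose an entry lane and then make $O(T^{1/4})$ choices among $O(1)$ options. From a given initial state, a planner therefore needs to compare only $\exp(O(T^{1/4}))$ lane sequences.

## IV. Discussion

The number of actions needed for value preservation depends on how actions are arranged across states. As the time step shrinks, a branching factor of two achieves any fixed accuracy per step, and noise sets the rate of convergence. A training objective that scores each state separately cannot detect this arrangement.

The results have several limitations. They assume known smooth dynamics, so they do not cover contact. Large $T$ means more steps over a fixed physical duration, and the constants depend on the dimension. Theorem 3 does not apply to decoders with their own memory. We do not claim that the exponent $7/8$ is optimal. Theorem 1 for $d\le2$, Theorem 2 for $d=1$, and learning lanes from data remain open.

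## References

[1] M. M. Sun, J. Kwon, B. Riviere, and T. Murphey, "Value-preserving action quantization," arXiv:2610.17252, 2026.

[2] R. Dadashi et al., "Continuous control with action quantization from demonstrations," *ICML*, 2022.

[3] J. Luo et al., "Action-quantized offline reinforcement learning for robotic skill learning," *CoRL*, 2023.

[4] D. P. Bertsekas, "Convergence of discretization procedures in dynamic programming," *IEEE Trans. Autom. Control*, 1975.

[5] N. Saldi, T. Linder, and S. Yüksel, "Asymptotic optimality and rates of convergence of quantized stationary policies in stochastic control," *IEEE Trans. Autom. Control*, 2015.

[6] B. Rivière, J. Lathrop, and S.-J. Chung, "Monte Carlo tree search with spectral expansion for planning with dynamical systems," *Science Robotics*, 2024.

[7] H. Cao and T. Xie, "Understanding behavior cloning with action quantization," arXiv:2603.20538, 2026.

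[8] S. Liu et al., "CarryQ: Temporal error compensation for robot action tokenization," arXiv:2611.35389, 2026.

[9] S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, 2012.

[10] N. Levitt and H. J. Sussmann, "On controllability by means of two vector fields," *SIAM J. Control*, 1975.

[11] I. Reiner, *Maximal Orders*, §§9, 10 and 32. Academic Press, 1975.

[12] J.-C. Belfiore, G. Rekaya, and E. Viterbo, "The Golden code: A 2×2 full-rate space-time code with nonvanishing determinants," *IEEE Trans. Inf. Theory*, 2005.

[13] Y. Meyer, *Algebraic Numbers and Harmonic Analysis*. North-Holland, 1972.

[14] D. J. Aldous and W. S. Kendall, "Short-length routes in low-cost networks via Poisson line patterns," *Adv. Appl. Probab.*, 2008.

[15] J. Pach and G. Tardos, "Cutting a convex body into fat parts and approximating Euclidean distance by graph distances," arXiv:2609.20702, 2026.

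[16] J. Foster, R. M. Gray, and M. O. Dunham, "Finite-state vector quantization for waveform coding," *IEEE Trans. Inf. Theory*, 1985.

## APPENDIX

Policies below may depend on the history. By dynamic programming, this does not change optimal values. "Bounded" means bounded by a constant $C$, and "noiseless" means $\xi\equiv0$.

### Supporting lemmas

**Lemma 1 (Stability).** Two trajectories with the same initial state and bounded velocities, each with or without noise, satisfy

$$\max_{t\le T}\mathbb E|s_t-s_t'|\le Ch\max_{t\le T}\mathbb E|X_t-X_t'|.$$

*Proof.* Put $\tilde G=G(PG)^{-1}$ and $\tilde b=b-\tilde GPb$. Both are bounded and Lipschitz, and

$$s_{t+1}=s_t+h\big[\tilde b(s_t)+\tilde G(s_t)(X_{t+1}-X_t)\big].$$

With $D_t=X_t-X_t'$, subtraction gives

$$s_t-s_t'=\sum_{i<t}O\big(h|s_i-s_i'|\big)+h\sum_{i<t}\tilde G(s_i')(D_{i+1}-D_i).$$

Since $\tilde G(s_i')$ changes by $O(h)$ per step, summation by parts bounds the last term by $Ch|D_t|+Ch^2\sum_{i<t}|D_i|$. Take expectations and apply Gronwall's inequality. ∎

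**Lemma 2 (Confinement).** Let $w\ge16$, $z_0\in\mathcal B_w$, and $z_{t+1}=z_t+u_w(z_t)+\zeta_t$, with martingale differences $|\zeta_t|\le1$. Then $z_t\in\mathcal B_w$ and $|u_w(z_t)|\le16$ for all $t$, and

$$\mathbb E\sum_{t<m}|u_w(z_t)|^2\le C(\log w+m/w^2).$$

*Proof.* For $z\in\mathcal B_w$, put $\rho=w^2-|z|^2$, $\beta=16/\rho\le1$, $\theta=|z|/\rho\le1$ and $H=1+16\theta^2\ge8\theta$. Then $|u_w(z)|=16\theta$. The next value of $\rho$ satisfies

$$\rho'\ge\rho+\beta|z|^2-2(1-\beta)z\cdot\zeta-1=\rho H(1-\Xi),\qquad \Xi=\frac{2(1-\beta)z\cdot\zeta+1}{\rho H}.$$

Here $|\Xi|\le1/4+1/16<1/2$. Hence $\rho'\ge\max\{\rho/2,4|z|\}$. The second term is at least $w$ if $|z|\ge w/4$, and the first is otherwise. This proves invariance.

Conditionally on the past, $\mathbb E\Xi\le1/\rho$ and $\mathbb E\Xi^2\le4\theta^2/H+1/\rho$. Also $\log(1-\Xi)\ge-\Xi-\Xi^2$ and $\log H\ge16\theta^2/H$. Therefore

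$$\mathbb E\log\frac{\rho'}{\rho}\ge\frac{12}{17}\theta^2-\frac2\rho\ge\frac{\theta^2}2-\frac7{w^2}.$$

The last step uses $1/\rho\le1/w^2+\theta/w$ and $2\theta/w\le\theta^2/5+5/w^2$. Sum over time and use $w\le\rho\le w^2$. ∎

**Lemma 3 (Regularity).** For episodic tasks, with or without noise, each $V_t^*$ is $CT$-Lipschitz, and optimal actions exist and are bounded.

*Proof.* Since $c$ grows quadratically, backward induction gives Lipschitz value functions and an optimal Markov policy, with bounds that may depend on $T$.

Run this policy from $(t,s)$ and compare it with zero actions under the same noise. The states differ by at most $Ch\sum_{i\ge t}|a_i|$. Optimality gives $\mathbb E\sum c(a_i)\le C\,\mathbb E\sum|a_i|$. Hence, from every $(t,s)$,

$$\mathbb E\sum_{i\ge t}|a_i|^2\le CT.\tag{5}$$

Now replay the same actions and noise from $s'$. The states differ by at most $\Pi|s-s'|$, where $\Pi=\prod_i(1+y_i)$ and $y_i=Ch(1+|a_i|)$.

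We bound $\mathbb E\Pi$ by Khasminskii's argument. For a small constant $\kappa$, (5) and Cauchy–Schwarz show that the conditional expected sum of the $y_i$ over the next $\lfloor\kappa T\rfloor$ steps is always at most $1/2$. Expand the product over one such window. By successive conditioning, its terms of degree $j$ have total conditional expectation at most $2^{-j}$. Each window thus contributes a factor of at most $2$, so $\mathbb E\Pi\le C$. If $\kappa T<1$, this follows directly from (5).

Thus $V_t^*$ is $CT$-Lipschitz. The continuation value is then $C$-Lipschitz in $a$, which bounds the maximizing action. ∎

**Lemma 4 (Tracking).** There is a constant $M$ with the following property. For every episodic task with $C^1$ rewards, an optimal noiseless trajectory $(s^\circ,X^\circ,v^\circ)$ from $s_0$ satisfies

$$|v_t^\circ|\le M,\qquad|v_{t+1}^\circ-v_t^\circ|\le Mh.\tag{6}$$

Moreover, suppose a policy from $s_0$ has bounded velocities and satisfies

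$$\max_{t\le T}\mathbb E|X_t-X_t^\circ|\le\delta,\qquad\mathbb E\sum_{t<T}|v_t-v_t^\circ|^2\le\delta.$$

Then its expected return is at least $V_0^*(s_0)-C(\delta+T^{1/3})$.

*Proof.* The first-order conditions are $\nabla c(a_t^\circ)=G(s_t^\circ)^\top p_{t+1}$, where $p_T=\nabla\phi(s_T^\circ)$ and

$$p_t=h\nabla r_t(s_t^\circ)+\big(I+h\,\partial_s[b+Ga_t^\circ](s_t^\circ)\big)^\top p_{t+1}.$$

By Lemma 3, $|p_t|\le C$ and $|p_{t+1}-p_t|\le Ch$. Strong convexity of $c$ gives (6).

Let $V^\circ$ be the return of this trajectory, and put $\mathcal L(s,v)=c(\alpha(s,v))$. For bounded $v$, both $\mathcal L$ and $\nabla_v\mathcal L$ are Lipschitz.

We first show that $V_0^*(s_0)\le V^\circ+CT^{1/3}$. Run the optimal noisy policy. Put $m=\lceil T^{2/3}\rceil$ and

$$\bar\zeta_t=\frac1m\sum_{i=t}^{t+m-1}\zeta_i,$$

with $\zeta_i=0$ for $i\ge T$. Feed the velocities $v_t+\bar\zeta_t$ to the noiseless system, obtaining $(\tilde s,\tilde X)$. Every realization has return at most $V^\circ$.

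The difference $\tilde X_t-X_t$ is a combination of the $\zeta_i$ with deterministic coefficients in $[-1,1]$. These vanish unless $i<m$ or $t\le i<t+m$. Hence $\mathbb E|\tilde X_t-X_t|\le\sqrt{2m}$. By Lemma 1, replacing $\tilde s$ with $s$ changes the expected return by $O(\sqrt m)$. Since $\bar\zeta_t$ has mean zero given $(s_t,v_t)$ and second moment at most $1/m$,

$$\mathbb E\mathcal L(s_t,v_t+\bar\zeta_t)\le\mathbb E\mathcal L(s_t,v_t)+C/m.$$

The total error is $O(\sqrt m+T/m)=O(T^{1/3})$, as claimed.

Now take the policy in the statement. Put $D_t=X_t-X_t^\circ$ and $\pi_t=\nabla_v\mathcal L(s_t^\circ,v_t^\circ)$. By Lemma 1, Taylor's theorem and (3), its expected return is at least

$$V^\circ-C\delta-\sum_{t<T}\pi_t\cdot\mathbb E[D_{t+1}-D_t].$$

By (6), the deterministic sequence $\pi_t$ is bounded and has bounded total variation. Summation by parts bounds the last sum by $C\delta$. ∎

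**Lemma 5 (Collision-free lanes).** Let $d\ge2$. There is $\kappa_0=\kappa_0(d)>0$ with the following property. For all $W,\eta>0$, some countable set $\Lambda\ni0$ of affine maps $\mathbb R\to\mathbb R^d$ satisfies, at every time $t$:

(a) For all $x,v\in\mathbb R^d$, some $\ell\in\Lambda$ has $|\ell(t)-x|\le W$ and $|\dot\ell-v|\le\eta$.

(b) Distinct $\mu,\mu'$ in the difference set $\Lambda-\Lambda$ satisfy $|\mu(t)-\mu'(t)|\,|\dot\mu-\dot\mu'|\ge\kappa_0W\eta$.

*Proof.* Take $\mathcal O$ from Fact 1. If $\det U=1$, then $\mathcal OU$ has the same covolume as $\mathcal O$. By Hadamard's inequality, its nonzero elements have Frobenius norm at least $1$. Minkowski's second theorem then bounds all its successive minima. Its covering radius is therefore at most some $R=R(d)$, independent of $U$.

Write $Y_j$ for the columns of $Y$. Let $\Lambda$ consist of the maps

$$\ell_Y(t)=(WY_1+t\eta Y_2)/R,\qquad Y\in\mathcal O,\quad|Y_j|\le R\ \text{ for all }j\ge3.$$

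Given $t$, let $U$ add $t\eta/W$ times the second column to the first. The columns of $YU$ are

$$R\ell_Y(t)/W,\quad R\dot\ell_Y/\eta,\quad Y_3,\ \dots,\ Y_d.$$

For (a), choose $YU$ within distance $R$ of the matrix with columns $Rx/W,Rv/\eta,0,\dots,0$.

For (b), write $\mu-\mu'=\ell_Y$ with $Y\ne0$ and $|Y_j|\le4R$ for $j\ge3$. Hadamard's inequality gives

$$1\le|\det YU|\le R^2(4R)^{d-2}\,\frac{|\ell_Y(t)|\,|\dot\ell_Y|}{W\eta}.\qquad∎$$

**Lemma 6 (Spreading).** Let $Z_{t+1}=Z_t+u_t+\xi_t$, with $u_t$ determined by the past. For $d\le m\le t$ and any Borel set $S$,

$$\Pr(Z_t\in S)\le Cm^{-d/2}\operatorname{vol}(S)+C\sum_{j=1}^mj^{-1/2}\,\mathbb E|u_{t-j}|.$$

*Proof.* Since $q\ge0$ has bounded Hessian, $|\nabla q|^2\le Cq$. Hence $q$ has finite Fisher information. Let $q_j$ be its $j$-fold convolution. The score of a sum is the conditional expectation of the average of the individual scores. This gives Stam's bound $C/j$ on the Fisher information of $q_j$, and so $\|\nabla q_j\|_1\le Cj^{-1/2}$.

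Split $q_m$ into $d$ convolution factors of nearly equal order and differentiate each once. This gives

$$\|q_m\|_\infty\le\|\partial_1\cdots\partial_dq_m\|_1\le Cm^{-d/2}.$$

Put $f_j(z)=\Pr(z+\xi_1+\dots+\xi_j\in S)$. For $j\ge1$, $f_j$ is $Cj^{-1/2}$-Lipschitz, so

$$\mathbb Ef_{j-1}(Z_{t-j+1})=\mathbb Ef_j(Z_{t-j}+u_{t-j})\le\mathbb Ef_j(Z_{t-j})+Cj^{-1/2}\,\mathbb E|u_{t-j}|.$$

Sum over $j$ and use $f_m\le Cm^{-d/2}\operatorname{vol}(S)$. ∎

### Proof of Theorem 1

For bounded $T$, offering the zero action suffices, so assume $T$ is large. The Bellman objective is $-c(a)$ plus a $C$-Lipschitz function of $a$. Optimal velocities are therefore bounded by a constant $M$. For a large constant $A$, set

$$\eta=AT^{-1/8},\qquad w=1/\eta,\qquad W=\eta^2T.$$

**Lanes.** A *label* is a nonzero $v\in\eta\mathbb Z^d$ with $|v|\le M+1$. There are $O(\eta^{-d})$ labels. The lanes with label $v$ are the lines in

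$$o_v+\mathbb Rv+W\mathbb Z^d.$$

Since $v/\eta$ is an integer vector, distinct lines in this family are at least $W\eta/|v|\ge7w$ apart.

Choose the offsets $o_v$ one at a time so that all lanes are at least $7w$ apart. Modulo $W\mathbb Z^d$, an earlier label $v'$ forbids only the $7w$-neighborhood of a parallelogram with sides $Wv/\eta$ and $Wv'/\eta$. Its volume is $O((W/\eta)^2w^{d-2})$. The total forbidden fraction is at most

$$C\eta^{-d-2}(w/W)^{d-2}=C\eta^{4d-12}A^{-8(d-2)}.$$

This is less than $1$ for $d\ge3$ and large $A$, so the offsets exist. Fix $A$. A *tube* is the open $2w$-neighborhood of a lane.

**Actions outside tubes.** Partition position space into cubes of side $3$ with centers $3p$, $p\in\mathbb Z^d$. Since $|\zeta_t|\le1$, aiming at the center of a cube lands in that cube. List the vectors $\pm e_j$ as $f_0,\dots,f_{2d-1}$. In cube $p$, put $i=p_1\bmod2d$.

- Action 1 aims at cube $p+e_1$ if $i<2d-1$, and at cube $p-(2d-1)e_1$ otherwise.
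- Action 2 aims at cube $p+2df_i$.

Cycling with action 1 and using action 2 once realizes any move $p\mapsto p\pm2de_j$ in $2d+1$ steps. So, while outside tubes, the robot can follow any curve to within a constant distance $\Gamma$, in $O(1+\text{length})$ steps.

**Actions inside tubes.** Let $v$ be the label, $z$ the orthogonal displacement from the lane, and $\hat z=z/|z|$. At $z=0$, let $\hat z$ be a fixed unit normal.

- Action 1 has velocity $v+u_w(z)$ if $z\in\mathcal B_w$, and $-2\hat z$ otherwise.
- Action 2 has velocity $2\hat z$ if $|z|<2w-3$, and $(\Gamma+4)\hat z$ otherwise.

This defines a bounded stationary quantizer that does not depend on the task. Repeating action 1 reaches $\mathcal B_w$ within $2w$ steps, after which Lemma 2 applies to $z$. Repeating action 2 leaves the tube in $O(w)$ steps at a *clear* point, meaning one at distance at least $2w+\Gamma$ from every lane.

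**Transfers.** From any state, the robot can reach the region $\mathcal B_w$ of a lane with any prescribed label in $O(W)$ steps, as follows.

First it reaches a clear point. It steers radially away from the nearest lane, and uses action 2 if it is in, or falls into, a tube.

Next, consider the pairwise disjoint cylinders of radius $3w$ around the lanes. Take a curve that moves radially out of its cylinder, if necessary, and then straight to the nearest cylinder with the prescribed label. By periodicity, it has length $O(W)$. Replace each chord through a cylinder by a helical arc on its surface. This is possible because $d\ge3$, and it multiplies lengths by at most $\pi/2$. All points of the resulting curve are clear, so the robot can follow it. Finally, it steers radially into the target tube and repeats action 1.

**Reference trajectory.** Fix a task and an initial state $s$. Put

$$\mathcal R_t(s,v)=\gamma^t\big[r(s,\alpha(s,v))-c(\alpha(s,v))\big],\qquad F=\sum_{t<T}\mathcal R_t(s_t,v_t)+\gamma^TV^*(s_T).$$

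For bounded $v$, $\mathcal R$ is bounded and Lipschitz in $(t/T,s,v)$. The optimal policy has $\mathbb EF=V^*(s)$. Feed its velocities to the noiseless system. Each position changes by at most $\sqrt T$ in expectation. By Lemma 1, some realization gives a deterministic noiseless trajectory $(s^\circ,X^\circ,v^\circ)$ with $|v_t^\circ|\le M$ and $F\ge V^*(s)-C\sqrt T$.

Divide time into blocks of length $\lceil\eta T\rceil$, the last possibly shorter. In a block starting at time $i$, consider the points

$$\big(v_t^\circ,\ \mathcal R_i(s_i^\circ,v_t^\circ)\big)\in\mathbb R^{d+1}.$$

By Carathéodory's theorem, their average is a convex combination of at most $d+2$ of them. Hold those velocities on consecutive stretches with lengths proportional to the weights. Rounding the lengths to integers changes each block sum by $O(1)$. Then round each velocity to a label within $O(\eta)$.

The resulting sequence $\bar v_t$ has $O(1/\eta)$ stretches. Freezing $(t,s_t^\circ)$ within a block costs $O(\eta)$ per step, so

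$$\max_t\Big|\sum_{i<t}(\bar v_i-v_i^\circ)\Big|\le C\eta T,\qquad\Big|\sum_{t<T}\big[\mathcal R_t(s_t^\circ,\bar v_t)-\mathcal R_t(s_t^\circ,v_t^\circ)\big]\Big|\le C\eta T.\tag{7}$$

**Value.** In each stretch, transfer to a lane with the required label and then repeat action 1. Abandon the transfer if the stretch ends first. Lemma 2 and Cauchy–Schwarz give

$$\mathbb E\sum_{t<T}|v_t-\bar v_t|\le\frac{CW}\eta+C\sqrt{T\Big(\frac{\log w}\eta+\frac T{w^2}\Big)}\le C\eta T.$$

With (3) and (7), this gives $\mathbb E|X_t-X_t^\circ|\le C\eta T$ for all $t\le T$. Lemma 1 and (7) now yield $\mathbb EF\ge V^*(s)-C\eta T$.

Let $\mathcal T_g$ be the Bellman optimality operator of the quantized problem. We have shown that $(\mathcal T_g)^TV^*\ge V^*-C\eta T$ at every state. Since $\gamma^T\le1/e$, iteration gives

$$V^*-\frac{C\eta T}{1-1/e}\le V^g\le V^*,$$

which completes the proof. ∎

### Proof of Theorem 2

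**Large budgets.** By Lemma 3, the continuation value, as a function of $a$, is a $C$-Lipschitz function smoothed by the density $q$. Its Hessian is therefore bounded by $C\|\nabla q\|_1$. The Bellman objective has bounded Hessian, and its gradient vanishes at a maximizer lying in a fixed ball. A $K$-point net of that ball loses $O(K^{-2/d})$ per step, and $O(TK^{-2/d})$ in total.

This proves the theorem when $K>T^{d/3}$ or $T$ is bounded. Assume from now on that $K\le T^{d/3}$ and $T$ is large.

**Parameters.** For a large constant $A$, set

$$k=\lfloor K/2\rfloor,\quad\eta=A(Tk^{1/d})^{-1/4},\quad N=\lceil\eta T\rceil,\quad W=\eta N,\quad w=1/\eta.$$

Then $AT^{-1/3}\le\eta\le AT^{-1/4}$ and

$$w\le T^{1/3}\le\eta^2T\le W\le2\eta^2T.\tag{8}$$

Take $\Lambda$ from Lemma 5 and $M$ from Lemma 4. A *lane* is an $\ell\in\Lambda$ with $|\dot\ell|\le M+1$. By Lemma 5(b), distinct lanes are at least $\kappa_0W\eta/(2M+2)$ apart at every time. By volume comparison, the number of lanes within distance $w$ of a point is at most

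$$\Big(1+\frac{Cw}{W\eta}\Big)^d\le\big(1+CA^{-4}k^{1/d}\big)^d<k+1.\tag{9}$$

The last inequality holds for all $k\ge1$ once $CA^{-4}<1-2^{-1/d}$. Fix such an $A$.

**Quantizer.** Put $t_0=d\lceil W\rceil$ and $t_j=t_0+jN$. For $t<t_0$, offer the velocities $\pm2de_i$, where $i=1+(t\bmod d)$.

For a constant $C_1$ fixed below, let

$$\mathcal D_j=\{\mu\in\Lambda-\Lambda:\ |\mu(t_j)|\le2C_1W,\ |\dot\mu|\le2C_1\eta\}.$$

By Lemma 5(b), the points $(\mu(t_j)/W,\dot\mu/\eta)$ are $\sqrt{\kappa_0}$-separated. Hence $1\le|\mathcal D_j|\le C$. Split $[t_j,t_{j+1}]$ into slots with integer endpoints and length at least $\kappa N$, one for each $\mu\in\mathcal D_j$.

In the slot $[t',t'']$ of $\mu$, each lane $\ell$ gives two *tracks*: the lane itself, and the ramp

$$t\mapsto\ell(t)+\frac{t-t'}{t''-t'}\,\mu(t).$$

At time $t\in[t',t'')$ and position $X$, offer the velocity

$$y(t+1)-y(t)+u_w(X-y(t))$$

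for every track $y$ with $X-y(t)\in\mathcal B_w$. If there is no such track, offer zero velocity.

At each time, the ramps are a common translate of the lanes. By (9), at most $2k\le K$ actions are offered. They are bounded and do not depend on the task.

**Choosing lanes.** Fix a task and an initial state. By uniform approximation, we may assume that its rewards are $C^1$. Take the trajectory of Lemma 4 and extend $X^\circ$ beyond $T$ at constant velocity. By Lemma 5(a), choose lanes $\ell_j$ with $|\dot\ell_j-v_{t_j}^\circ|\le\eta$ and

$$|\ell_0(t_0)-X_0|\le W,\qquad|\ell_j(t_j)-X_{t_j}^\circ|\le W\quad(j\ge1).$$

By (6), $v^\circ$ changes by at most $2M\eta$ over $N$ steps, and $|X_{t_0}^\circ-X_0|\le Mt_0$. Hence there is $C_1=C_1(M,d)$ such that

$$|\ell(t)-X_t^\circ|\le C_1W,\qquad|\dot\ell-v_t^\circ|\le C_1\eta\tag{10}$$

for $\ell\in\{\ell_j,\ell_{j+1}\}$ and $t\in[t_j,t_{j+1}]$. This fixes $C_1$ and shows that $\ell_{j+1}-\ell_j\in\mathcal D_j$.

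**Policy.** In each cycle of $d$ entry steps, choose the signs that point toward $\ell_0(t_0)$ at the start of the cycle. A coordinate error of size $x$ becomes at most $|x-2d|+d\le\max\{x-d,3d\}$. So every coordinate error at time $t_0$ is at most $3d$, and $X_{t_0}-\ell_0(t_0)\in\mathcal B_w$.

In block $j$, follow $\ell_j$ until the slot of $\ell_{j+1}-\ell_j$, take its ramp, and then follow $\ell_{j+1}$. Call the resulting continuous path $y$. The displacement $X_t-y(t)$ obeys the recursion of Lemma 2. It stays in $\mathcal B_w$, so the required action is always offered.

In block $j$, $y$ is a convex combination of $\ell_j$ and $\ell_{j+1}$. By (10),

$$|y(t)-X_t^\circ|\le C_1W,\qquad|y(t+1)-y(t)-v_t^\circ|\le C_1\eta+\frac{2C_1W}{\kappa N}\le C\eta.$$

Include the entry phase and apply Lemma 2 and (8). This gives $|X_t-X_t^\circ|\le CW$ for all $t\le T$, and

$$\mathbb E\sum_{t<T}|v_t-v_t^\circ|^2\le C\big(t_0+\eta^2T+\log w+T/w^2\big)\le CW.$$

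Lemma 4 bounds the loss by $C(W+T^{1/3})\le C\sqrt{TK^{-1/d}}$, which completes the proof. ∎

### Proof of Theorem 3

Write $\Delta=\Delta(g)$, which we may assume finite. In this proof, put $X_t=Ts_t$.

**Tasks.** For $|x|\le T$ and $|v|\le1$, let $\ell(t)=x+tv$. Start at $s_0=x/T$ and take

$$r_t(s)=-|s-\ell(t)/T|,\qquad\phi(s)=v\cdot s,\qquad c(a)=|a|^2/2.$$

Put $Z_t=X_t-\ell(t)$ and $u_t=a_t-v$. Then $Z_0=0$ and $Z_{t+1}=Z_t+u_t+\xi_t$. The expected return is $v\cdot x+T|v|^2/2-J$, where

$$J=\mathbb E\sum_{t<T}\Big(\frac{|Z_t|}T+\frac{|u_t|^2}2\Big).$$

Without quantization, this regulation problem does not depend on $(x,v)$. The feedback $u_t=-T^{-2/3}Z_t$ has $\mathbb E|Z_t|^2\le CT^{2/3}$, so the optimal cost satisfies $J^*\le C_2T^{1/3}$ for a constant $C_2\ge1$.

By backward induction, the cost-to-go is convex. The Bellman objective is therefore $1$-strongly convex in $u$, and its minimizer $u_t^*(z)$ does not depend on $(x,v)$. Telescoping Bellman's equation gives

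$$J-J^*\ge\frac12\,\mathbb E\sum_{t<T}|u_t-u_t^*(Z_t)|^2.$$

Put $D=\Delta+C_2T^{1/3}$. For each $(x,v)$, the optimal quantized policy satisfies

$$\frac1T\sum_t\mathbb E|Z_t|\le D,\qquad\sum_t\mathbb E|u_t|^2\le2D,\qquad\sum_t\mathbb E|u_t-u_t^*(Z_t)|^2\le2\Delta.\tag{11}$$

Fix $x$ and vary $v$. The term $t=0$ of the last sum shows that $K$ balls of radius $\sqrt{2\Delta}$ cover a unit ball. Hence $\Delta\ge K^{-2/d}/2$, which proves the theorem for bounded $T$. Assume $T$ is large.

**Useful states are rare.** Draw $(x,v)$ uniformly from the product of the two balls. For fixed $t,z,u$ and $\delta>0$,

$$\Pr\Big[\operatorname{dist}\Big(v+u,\ g_t\big((\ell(t)+z)/T\big)\Big)\le\delta\Big]\le2^dK\delta^d.\tag{12}$$

To see this, use the volume-preserving change of variables $(x,v)\mapsto(\ell(t),v)$. The first coordinate lies in a ball of radius $2T$. Once it is fixed, $v$ must lie in one of $K$ balls of radius $\delta$.

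Set $\delta=4\sqrt{\Delta/T}$. Let $S_t(x,v)$ be the set of $z$ with $|z|\le8D$ for which the event in (12) holds with $u=u_t^*(z)$. By Fubini's theorem,

$$\mathbb E_{x,v}\operatorname{vol}(S_t)\le CKD^d(\Delta/T)^{d/2}.\tag{13}$$

**A good policy must occupy them.** For each $(x,v)$, Markov's inequality and (11) give

$$\frac1T\sum_t\Pr(Z_t\in S_t)\ge\frac34.$$

Apply Lemma 6 for $t\ge m$, and use $T^{-1}\sum_t\mathbb E|u_t|\le\sqrt{2D/T}$. Then average over $(x,v)$ using (13). For $d\le m\le T$, this gives

$$\frac34\le\frac mT+C\sqrt{\frac{mD}T}+Cm^{-d/2}KD^d\Big(\frac\Delta T\Big)^{d/2}.$$

Take $m=\lfloor\kappa T/D\rfloor$, with $\kappa$ so small that each of the first two terms is at most $1/4$. If $m<d$, then $D>\kappa T/d$. In that case $\Delta$ is at least a constant times $T$, and we are done. Otherwise the last term is at least $1/4$, which yields

$$D^3\Delta\ge\kappa T^2K^{-2/d}.$$

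If $\Delta\ge T^{1/3}$, then $D\le C\Delta$, so $\Delta\ge\kappa\sqrt{TK^{-1/d}}$. If $\Delta<T^{1/3}$, then $D^3\le CT$, so $\Delta\ge\kappa TK^{-2/d}$. This completes the proof. ∎

### Proof of Corollary 1

Use the same tasks. Since $v+u_t\in g_t((\ell(t)+Z_t)/T)$, the Lipschitz condition gives

$$\operatorname{dist}\big(v,\ g_t(\ell(t)/T)\big)\le|u_t|+\lambda|Z_t|/T.$$

By (12), the left side has mean at least $\kappa K^{-1/d}$ over $(x,v)$. Averaging over time and using (11),

$$\kappa K^{-1/d}\le\sqrt{2D/T}+\lambda D/T.$$

Hence $D\ge\kappa T\min\{K^{-2/d},K^{-1/d}/\lambda\}$. Substituting $D=\Delta+C_2T^{1/3}$ completes the proof. ∎
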